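# Range-Free Robustness with Corrupted Covariates: Linear Filtering and Autoregression under Huber Contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Koehler, Moitra and Yau showed that online linear regression tolerates Huber contamination of the responses, with an error set by the noise level and not by the dynamic range. They also showed that this is impossible in general once covariates are corrupted. In time series prediction the covariates are past responses, so nearly every covariate vector is corrupted. *Can a contaminated sequence be predicted from its own past, with an error independent of its dynamic range?*

We show that it can, in polynomial time and for every contamination rate $\eta<1/2$. First, every linear predictor of sufficiently low gain can be made robust at a constant-factor cost, even for adversarial signals. Second, such a predictor can be learned from one contaminated trajectory of an unknown stationary process of bounded kurtosis. For an unknown stable Gaussian linear system of dimension $d$, our error is within a factor $C(\eta)$ of the Riccati bound for a filter that knows the system and sees a random $\Theta(1/\log d)$ fraction of the clean data. No condition number or stability margin enters this factor. Finally, for adversarial signals our gain condition is optimal up to a $\log\log$ factor.

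## 1 Introduction

### 1.1 Background

In the Huber contamination model [Hub64], each observation is handed to an adversary independently with probability $\eta$. Chen, Koehler, Moitra and Yau [CKMY20] identified the main difficulty for online prediction in this model: separating the *dynamic range* $R$ of the responses from their *noise level* $\sigma$. They proved that convex $M$-estimators pay for $R$, and gave an algorithm for linear regression whose limiting error does not. Their algorithm needs clean covariates. If covariates can also be corrupted, they showed that error $\Omega(\eta R^2)$ is unavoidable.

This leaves out one of the oldest online prediction problems, which is to predict a signal $s_t$ from $s_{t-1},\dots,s_{t-m}$. Here the regime $R\gg\sigma$ is the one that matters, because it says exactly that the signal is predictable. Yet a window of $m$ lags is clean with probability only $(1-\eta)^m$.

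In later work, the same authors treated *known* Gaussian linear systems that are uniformly stable and completely observable [CKMY22]. For an unknown model there is a circularity. We need a good predictor to recognize outliers, and clean data to fit a good predictor. Estimating each autocovariance robustly does not resolve it, since the bias of those estimates scales with the variance of the whole signal. Kleiner, Martin and Thomson [KMT79] proposed alternating between cleaning and fitting, but we know of no worst-case guarantee for their procedure. We ask:

> *Can an efficient algorithm learn to predict a time series, with a constant fraction of it corrupted, to an accuracy independent of the dynamic range?*

### 1.2 Our Results

Throughout the introduction $\eta<1/2$ is fixed, and constants may depend on it. The loss is the *clean* square loss $\sum_t(s_t-\hat s_t)^2$.

**The benchmark.** No algorithm is within a universal factor of the best predictor on clean data. Let $z$ be the lag operator, and let $(1-z/2)^ms$ be standard Gaussian white noise. The clean prediction error is $1$. If the last observation has been overwritten, the error is at least $1+m^2/4$, so the average loss is at least $\eta m^2/4$.

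We therefore compete with predictors that do not amplify their input. A linear predictor has *gain at most $1+\ell$* if, on every sequence, its total squared error is at most $1+\ell$ times that of predicting zero. Such a predictor can still track an arbitrarily large signal. Exponential smoothing and gradient descent with small step sizes are examples.

**Distribution-free filtering.** Our first result makes no stochastic assumption on the signal.

**Theorem 1.1** (Informal version of Theorem 5.1 and Corollary 5.2). *Fix a known linear predictor with $m$ lags, and let $\epsilon_t$ be its errors on the clean signal, which may be chosen adaptively. There are polynomial-time online algorithms that see only the contaminated signal and have the following expected loss.*

1. *If the gain is at most $1+c/\log m$ and $\frac1T\sum_t\mathbb E\epsilon_t^4\le\sigma^4$, the loss is $O(\sigma^2T)$.*
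2. *If the gain is at most $1+c/\log(mT)$ and $|s_t|\le R$, the loss is $O(\mathbb E\sum_t\epsilon_t^2+R^2)$.*

The formal statements cover time-varying state-space filters, so they include online regression with adaptive covariates (Example 5.3).

**Learning an unknown process.** Our main result removes the need to know the predictor.

**Theorem 1.2** (Informal version of Theorem 7.1). *Let $s$ be an unknown stationary process whose linear functionals have bounded kurtosis. Let $R$ bound its size and the fluctuations of its time averages. Suppose some predictor with $m$ lags and gain at most $1+c/\log m$ has mean squared error at most $\sigma^2$ on clean data. Then a polynomial-time algorithm has expected loss*
$$O(\sigma^2T)+\sigma^2\,\mathrm{poly}(m,R/\sigma).$$

The leading constant depends only on $\eta$ and the kurtosis. The process need not be Gaussian or have a finite-dimensional state. The threshold $1/2$ is optimal, since at $\eta=1/2$ the adversary can interleave an independent copy of the signal.

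For linear systems the benchmark has a classical meaning. Let $V_\lambda$ be the prediction error given by the modified Riccati equation of Sinopoli et al. [SSF+04]. This is the standard bound for a filter that knows the system and receives each clean observation with probability $\lambda$.

**Corollary 1.3** (Informal version of Corollary 7.3). *For an unknown stable Gaussian linear system with $d$ hidden dimensions and a scalar output, a polynomial-time algorithm has limiting average loss $O(V_{c/\log d})$.*

**An impossibility result.** The logarithm in Theorem 1.1 cannot be dropped.

**Theorem 1.4** (Informal version of Theorem 8.1). *For $1/\log m\le\ell<1$, there are a known predictor with $m$ lags and gain at most $1+\ell$, and a signal with $\mathbb E\epsilon_t^4\le1$, on which every algorithm has average loss $\Omega(\ell^4m^{c\ell}/\log m)$.*

This is polynomial in $m$ for fixed $\ell$. It already diverges for $\ell\ge C\log\log m/\log m$.

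**Limitations.** Observations are scalar, and the learner is given the bounds $\sigma$ and $R$. Our constant factors are large and do not tend to $1$ as $\eta\to0$. The lower bound concerns Theorem 1.1. We do not know whether stationary Gaussian signals need the logarithm, or whether Theorem 1.2 needs bounded kurtosis.

### 1.3 Roadmap

Section 2 explains the ideas, Section 3 discusses earlier work, and Section 4 defines the model. Section 5 constructs the robust filter. Section 6 shows how to fit a better predictor from a crude reconstruction of the signal. Section 7 combines the two, and Section 8 proves the lower bound.

## 2 Technical Overview

### 2.1 Filtering with a Known Predictor

The usual robust filter clips each residual at a threshold before feeding it back. The difficulty is choosing the threshold. If it is too small, the filter can lose the signal and then discount the clean observations that would correct it. If it is too large, outliers get in. Moreover, the filter's error may be concentrated on a few scattered rounds, which a running average of residual sizes does not anticipate.

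We compute the threshold $\tau$ from a positive definite matrix $P$ on the filter's state space. The matrix grows in the current direction when the residual exceeds $\tau$, and shrinks otherwise. The filter uses just two bits of each observation: the sign of the residual, and whether its size exceeds $\tau$. If $e$ is the true error, these bits decrease a potential by amounts proportional to $\tau|e|$ and $|e^2-\tau^2|$. Their sum is at least $\max(e^2,\tau^2)$. A corruption can at worst reverse the two gains, so there is progress whenever $\eta<1/2$.

The potential involves $\operatorname{tr}P^p$ with $p\approx\log m$, and it controls the errors only after division by a moving scale $\rho$. Raising it to the power $1+1/p$ cancels this weight. As a result, no bound on the signal is needed.

### 2.2 Learning the Predictor

Suppose the current predictor has clean error $\varsigma$. The filter reconstructs the signal to within $C\varsigma$, where $C$ is large, so refitting by least squares need not make progress. We need to turn a reconstruction with error $\mathcal E$ into a predictor with error much smaller than $\mathcal E$.

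A signal that a low-gain predictor tracks well is concentrated on few frequencies. Least absolute deviations over a Fourier $\ell_1$ ball therefore gives a reconstruction with very small $L_1$ error. Its $L_2$ error may not improve, just as for the convex estimators in [CKMY20]. But the remaining error is spiky, and so it is nearly uncorrelated with every filtered version of a signal of bounded kurtosis. It can add power to the spectrum, but it cannot cancel much of the power already there.

We then fit low-gain predictors repeatedly to their own residuals until progress stops. The composite predictor removes most of the true signal. This halves $\varsigma$, and $O(\log(R/\sigma))$ repetitions reach the noise level.

### 2.3 The Lower Bound

A long filter can focus many undetectably small biases into one large impulse at a secret time. The impulse then grows at a rate proportional to $\ell$. The adversary can imitate the first $\Theta(\log m)$ steps of this growth elsewhere, so the learner cannot trust the real impulse until it has grown by $m^{\Omega(\ell)}$.

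## 3 Related Work

**Robust regression and filtering.** The closest works are [CKMY20] and [CKMY22]. Our matrix $P$ plays the role of their spectral constraint on discarded points. The second paper, which follows Schick and Mitter [SM94], allows vector observations and marginal stability, and its excess risk vanishes with $\eta$. Our bounds do not have that last property. On the other hand, it assumes known dynamics, Gaussian noise and complete observability. Its online bound has system-dependent constants and grows with $\log T$.

**Robust time series.** Replacement outliers were studied by Martin and Yohai [MY86]. Feeding cleaned observations back into a filter goes back to Masreliez and Martin [MM77], and our outer loop follows the plan of [KMT79]; see also [MPY09]. Bhatia et al. [BJKK16] give efficient autoregressive estimators for a fraction of corruptions that shrinks with the order. Recent work estimates linear systems from corrupted trajectories [KM25] or from a single corrupted trajectory [RT26]. For learning filters from uncorrupted data, see [LZ19, GLS+20]. We know of no published efficient guarantee for an unknown process at a constant contamination rate whose error is independent of the dynamic range.

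**Borrowed tools.** Our potential draws on matrix multiplicative weights and barrier methods [AK07, BSS12]; the former were used for outlier detection in [DHL19]. Adapting a scale from coarse feedback is familiar from quantized control [BL00]. Refitting residuals is Tukey's twicing [Tuk77]. The gain bound for gradient descent is from [HSK96]. The correspondence between dropouts and added noise is known in control [Eli05].

## 4 Preliminaries

### 4.1 Formal Description of Models

**Definition 4.1** (Huber-contaminated sequence prediction). Fix $\eta\in[0,1/2)$. In round $t$:

1. Nature chooses a hidden value $s_t\in\mathbb R$, possibly depending on the past.
2. The learner announces $\hat s_t$.
3. An independent $\mathrm{Ber}(\eta)$ coin decides whether the round is corrupted.
4. On a clean round the learner sees $y_t=s_t$. Otherwise an adversary chooses $y_t$.

The loss is $\mathrm{Loss}(T)=\sum_{t\le T}(s_t-\hat s_t)^2$. If the signal is drawn in advance, the adversary may know all of it. Nobody knows future coins. We write $K=1/(1-2\eta)$.

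**Autoregressive predictors.** A polynomial $Q(z)=\sum_jq_jz^j$ acts on sequences by $(Qs)_t=\sum_jq_js_{t-j}$. If $Q=1-H$ with $H(0)=0$, then $Hs$ is a linear prediction and $Qs$ is its error. The predictors with $m$ lags and gain at most $1+\ell$ correspond to the convex set
$$\mathcal Q(m,\ell)=\{Q\in\mathbb R[z]:\ \deg Q\le m,\ Q(0)=1,\ |Q(z)|^2\le1+\ell\text{ for }|z|=1\}.$$

**Definition 4.2** (Dissipative filter). A filter of dimension $m$ is a sequence $(A_t,b_t,h_t)\in\mathbb R^{m\times m}\times\mathbb R^m\times\mathbb R^m$. Each triple may depend on the past and is revealed at the start of its round. On inputs $u_t$, the filter predicts $\langle h_t,x_t\rangle$, where $x_1=0$ and $x_{t+1}=A_tx_t+b_tu_t$. It is *$(\ell,\gamma)$-dissipative* if, for all $t,x,u$,
$$\frac{\|A_tx+b_tu\|^2}{1-\gamma}+(u-\langle h_t,x\rangle)^2\le\|x\|^2+(1+\ell)u^2.\tag{1}$$

Summing (1) over time shows that the gain is at most $1+\ell$.

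The next assumption is used only for learning.

**Assumption 4.3.** The process $(s_t)_{t\in\mathbb Z}$ is stationary, $\mathbb Es_0^4\le R^4$, and:

1. Every finite linear combination $X$ of the $s_t$ satisfies $\|X\|_{L_4}\le\chi\|X\|_{L_2}$, where $\chi\ge1$.
2. For $q\in\{2,4\}$, all $n\ge1$ and all integers $i_1,\dots,i_q$,
$$\operatorname{Var}\Big(\frac1n\sum_{t=1}^ns_{t+i_1}\cdots s_{t+i_q}\Big)\le\frac{R^{2q}}n.$$

**Example 4.4.** Let $s_t=\sum_ja_j\xi_{t-j}$ with $S=\sum_j|a_j|<\infty$, where the $\xi_j$ are i.i.d. with mean $0$, variance $1$ and $\|\xi_j\|_{L_8}=\beta$. This includes every stable Gaussian system considered below. Expanding the fourth moment gives part 1 with $\chi=3^{1/4}\beta$.

For part 2, resampling $\xi_r$ changes the average by at most $2\beta(\beta S)^{q-1}b_r/n$ in $L_2$, where $b_r=\sum_{t,l}|a_{t+i_l-r}|$. Since $b_r\le qS$ and $\sum_rb_r=nqS$, the Efron–Stein inequality bounds the variance by $2q^2(\beta S)^{2q}/n$. Thus $R=2\beta S$ suffices.

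### 4.2 Technical Preliminaries

We use real arithmetic and treat polynomial-size semidefinite programs as exactly solvable. For the Efron–Stein, symmetrization and contraction inequalities, see [BLM13].

We also use the *bounded real lemma* (see [GA94]). Suppose $A$ has spectral radius less than $1$, and $|1-zh^\top(I-zA)^{-1}b|^2<\Gamma$ for $|z|=1$. Then there is $G\succ0$ such that, for all $x,u$,
$$\|Ax+bu\|_G^2+(u-\langle h,x\rangle)^2\le\|x\|_G^2+\Gamma u^2.$$
Such a $G$ can be found by semidefinite programming. The non-strict form of the lemma gives a semidefinite description of $\mathcal Q(m,\ell)$.

**Lemma 4.5.** *If $0<\ell<1$ and $Q\in\mathcal Q(m,\ell)$, then the predictor $1-Q$ is realized by a $(3\ell,\ell/(2m))$-dissipative filter of dimension $m$.*

*Proof.* Put $\varrho^2=1-\ell/(2m)$. The maximum principle applied to $z^mQ(1/z)$ gives, for $|z|=1$,
$$|Q(z/\varrho)|^2\le\varrho^{-2m}(1+\ell)\le(1+\ell)^2<1+3\ell.$$
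Let $(A,b,h)$ be the shift register that stores the last $m$ inputs and predicts by $1-Q$. Then $(A/\varrho,b/\varrho,h)$ realizes $1-Q(z/\varrho)$, and $A$ is nilpotent. Apply the bounded real lemma to this triple and change coordinates by $G^{1/2}$. ∎

## 5 A Robust Filter for Arbitrary Signals

### 5.1 Setup and Main Result

Given a filter, let $\epsilon_t$ be its prediction error in round $t$ when its inputs are the clean values $s_1,s_2,\dots$. In this section, constants depend only on $\eta$.

**Theorem 5.1.** *There is $C_0\ge1$ with the following property. Consider an $(\ell,\gamma)$-dissipative filter of dimension $m$ with $0<\gamma\le1/2$. Let $p$ be an integer with*
$$p\ge C_0\log(2m/\gamma),\qquad \ell\le1/(C_0p).$$
*Then for every $\sigma>0$, every signal and every adversary, Algorithm 1 with floor $\sigma$ satisfies*
$$\mathbb E\,\mathrm{Loss}(T)\le C_0\,\sigma^2\sum_{t=1}^T\mathbb E\big(1+\epsilon_t^2/\sigma^2\big)^{1+1/p}.$$
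*Each round takes time $\mathrm{poly}(m,p)$.*

**Corollary 5.2.** *Let $T\ge2$ and $|s_t|\le R$. For any $(\ell,0)$-dissipative filter of dimension $m$ with $\ell\le c/\log(mT)$, a polynomial-time algorithm achieves*
$$\mathbb E\,\mathrm{Loss}(T)\le C\Big(\mathbb E\sum_{t\le T}\epsilon_t^2+R^2\Big).$$

*Proof.* Put $\varrho^2=1-1/T$, so that $\varrho^{2t}\in[1/4,1]$ for $t\le T$. The filter $(\varrho A_t,\varrho b_t,h_t)$ is $(\ell,1/T)$-dissipative, and its errors on the signal $\varrho^ts_t$ are $\varrho^t\epsilon_t$. Apply Theorem 5.1 to this signal with $\sigma^2=R^2/T$ and $p=\lceil C_0\log(2mT)\rceil$, and rescale the predictions. The gain bound gives $\epsilon_t^2\le2TR^2$, so $(1+\epsilon_t^2/\sigma^2)^{1/p}=O(1)$. ∎

**Example 5.3** (Online regression). Let $\varphi_t$ be adaptive covariates in the unit ball of $\mathbb R^d$. Gradient descent with step $\nu=\ell/(1+\ell)$ predicts $\mu_t=\langle w_t,\varphi_t\rangle$ and sets $w_{t+1}=w_t+\nu(u_t-\mu_t)\varphi_t$. Expanding the square gives
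$$\|w_{t+1}\|^2/\nu+(u_t-\mu_t)^2/(1+\ell)\le\|w_t\|^2/\nu+u_t^2.$$
After rescaling the state, this is (1) with $\gamma=0$. The same inequality for $w_t-w^*$, with inputs $s_t-\langle w^*,\varphi_t\rangle$, bounds $\sum_t\epsilon_t^2$. Thus for $\|w^*\|,|s_t|\le R$,
$$\mathbb E\,\mathrm{Loss}(T)\lesssim\mathbb E\sum_t(s_t-\langle w^*,\varphi_t\rangle)^2+R^2\log(dT).$$
For fixed $\eta$ and bounded responses, this recovers in expectation the range-independence of [CKMY20].

### 5.2 Algorithm Specification

We describe the algorithm for floor $\sigma=1$; the general case is a rescaling. Set
$$\alpha=24K^2,\qquad\kappa=2\alpha K,\qquad\lambda=(1-\gamma)^{1/p},\qquad\bar A_t=A_t/\sqrt{1-\gamma}.$$
By taking $C_0$ large, we may assume that $p$ exceeds any fixed constant and that
$$6p\kappa^2\ell\le1,\qquad8(m+1)(\kappa+1)2^{-p}\le\gamma.\tag{2}$$
Signs take values in $\{\pm1\}$.

> **Algorithm 1 (Two-bit filter).** Start with $\hat x=0$, $P=I/2$ and $\rho=1$. In a round with triple $(A,b,h)$:
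>
> 1. Predict $\hat s=\langle h,\hat x\rangle$, and set $\tau=(h^\top P^{p+1}h)^{1/2}$.
> 2. Observe $y$. Set $\psi=K\tau\,\mathrm{sign}(y-\hat s)$ and $g=\mathrm{sign}(|y-\hat s|-\tau)$.
> 3. Set $\hat x'=A\hat x+b(\hat s+\psi)$.
> 4. Set $P_+=(P^{-1}-g\kappa hh^\top/\rho)^{-1}$ and $P'=\lambda\big[\tfrac\rho2I+\bar A(P_+-\tfrac\rho2I)\bar A^\top\big]$.
> 5. Set $\rho'=\max\{1,\ \lambda\rho,\ (\operatorname{tr}P'^p)^{1/p}\}$.

Primes denote values for the next round. By construction $\operatorname{tr}P^p\le\rho^p$, and Lemma 5.4 shows inductively that $P\succ0$. Hence $P\preceq\rho I$. Taking $(x,u)=(-h,1)$ in (1) gives $\|h\|^2\le\ell$.

### 5.3 The Potential Function

Fix a round. Let $x$ be the state of the filter on clean inputs minus $\hat x$. Put
$$\mu=\langle h,x\rangle,\qquad e=s-\hat s=\mu+\epsilon,\qquad\delta=e-\psi.$$
Then $x'=Ax+b\delta$. Since $2\delta\mu-\mu^2=e^2-\epsilon^2-2\psi\mu$, inequality (1) gives
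$$\|x'\|^2\le(1-\gamma)\big(\|x\|^2+e^2-2\psi\mu+\ell\delta^2\big).\tag{3}$$

**Lemma 5.4.** *The matrices $P_+$ and $P'$ are positive definite. With $\omega=1-\gamma/2$ and $\iota=(m+1)2^{-p}$,*
$$x'^\top P'^{-1}x'\le\omega\Big(x^\top P^{-1}x+\frac{4\delta^2-\kappa g\mu^2}\rho\Big),\tag{4}$$
$$\operatorname{tr}P'^p\le(1-\gamma)\Big(\operatorname{tr}P^p+\frac{p(\kappa g+1)\tau^2}\rho+\iota\rho^p\Big).\tag{5}$$

*Proof.* We have $P_+\succ0$ because $P^{-1}\succeq I/\rho$ and $\kappa\ell\le1/2$.

*The rank-one update.* Write $n_i=h^\top P^{i+1}h$, so that $n_0\le\ell\rho$ and $n_p=\tau^2$. By Sherman–Morrison, $P_+=P+\beta Phh^\top P$, where
$$\beta=\frac{g\kappa/\rho}{1-g\kappa n_0/\rho},\qquad|\beta|\le\frac{2\kappa}\rho,\qquad\beta\le\frac{g\kappa+2\kappa^2\ell}\rho.$$
Expand $\operatorname{tr}P_+^p$. Each of the $\binom pj$ words with $j\ge1$ rank-one factors has trace $\beta^jn_{i_1}\cdots n_{i_j}$ for some positive integers with $i_1+\dots+i_j=p$. Hölder's inequality gives $n_i\le n_0^{1-i/p}n_p^{i/p}$, so the product of the $n_i$'s is at most $(\ell\rho)^{j-1}\tau^2$.

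The words with $j=1$ contribute $p\beta\tau^2$. Since $p|\beta|\ell\rho\le1$, those with $j\ge2$ contribute at most $p^2\beta^2\ell\rho\tau^2$. By (2),
$$\operatorname{tr}P_+^p-\operatorname{tr}P^p\le\frac{p\tau^2}\rho(g\kappa+6p\kappa^2\ell)\le\frac{p\tau^2}\rho(g\kappa+1).$$

*The time update.* By (1), the matrix $U=[\bar A,\ b/\sqrt{2(1-\gamma)}]$ has norm at most $1$. Let $W=[U,\ (I-UU^\top)^{1/2}]$, which has orthonormal rows. Put $N=P_+\oplus\frac\rho2I_{m+1}$ and $v=(x,\sqrt2\,\delta,0)$. Then
$$P'=\lambda WNW^\top\succ0,\qquad x'=\sqrt{1-\gamma}\,Wv.$$
Cauchy interlacing gives $\operatorname{tr}(WNW^\top)^p\le\operatorname{tr}N^p=\operatorname{tr}P_+^p+\iota\rho^p$, which proves (5). Also $W^\top(WNW^\top)^{-1}W\preceq N^{-1}$ and $(1-\gamma)/\lambda\le\omega$, which prove (4). ∎

Define
$$\Psi=\frac{\alpha\|x\|^2}\rho+x^\top P^{-1}x+\frac{\operatorname{tr}P^p}p+\frac{\rho^p}{p(\kappa+1)},$$
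$$D=\alpha(e^2-2\psi\mu+\ell\delta^2)+4\delta^2-\kappa g(\mu^2-\tau^2)+2\tau^2.$$

**Lemma 5.5.** *For every value of the observation, $\Psi'\le\Psi+X$, where $X=-\gamma\Psi/4+\omega D/\rho+1$.*

*Proof.* Step 5, inequality (5) and $\operatorname{tr}P^p\le\rho^p$ give
$$\rho'^p\le1+(1-\gamma)\big(\rho^p+p(\kappa+1)\tau^2/\rho+\iota\rho^p\big).$$
Combine this with (3), (4), (5) and $\rho'\ge\lambda\rho$. All four bracketed expressions are nonnegative, so each prefactor may be replaced by $\omega$. We obtain
$$\Psi'\le\omega\big(\Psi+D/\rho+2\iota\rho^p/p\big)+1.$$
Finally, $2\iota\rho^p/p\le2\iota(\kappa+1)\Psi\le\gamma\Psi/4$ by (2). ∎

Let $\mathbb E_*$ condition on everything before the current coin flip. This fixes $\Psi,\rho,e,\epsilon$ and $\tau$. Put $M=\max(|e|,\tau)$.

**Lemma 5.6.** $\mathbb E_*D\le-M^2+4\kappa^2\epsilon^2$.

*Proof.* On a clean round, $\psi e=K\tau|e|$ and $g(e^2-\tau^2)=|e^2-\tau^2|$. On a corrupted round, each can at worst change sign. Therefore
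$$\mathbb E_*\big[2\alpha\psi e+\kappa g(e^2-\tau^2)\big]\ge2\alpha\big(\tau|e|+|e^2-\tau^2|\big)\ge2\alpha M^2.$$
Replacing $\mu$ by $e$ in $D$ changes it by at most $3\kappa M|\epsilon|+\kappa\epsilon^2$. Since $\alpha\ell\le1$, the remaining terms of $D$ total at most
$$\alpha e^2+5\delta^2+2\tau^2\le(\alpha+22K^2)M^2.$$
Thus $\mathbb E_*D\le-2M^2+3\kappa M|\epsilon|+\kappa\epsilon^2\le-M^2+4\kappa^2\epsilon^2$. ∎

### 5.4 Bounding the Clean Loss

*Proof of Theorem 5.1.* Put $r=1+1/p$ and $Y=1+\epsilon^2$. We use three bounds:
$$|D|\le C(M^2+\epsilon^2),\qquad M^2/\rho\le\Psi+2\epsilon^2,\qquad\rho\le4\Psi^{1/p}.\tag{6}$$
The first is immediate. The second follows from $e^2\le2\ell\|x\|^2+2\epsilon^2$, $\tau^2\le\ell\rho\operatorname{tr}P^p$ and $p\ell\le1$. The third follows from the last term of $\Psi$, since $p(\kappa+1)\le4^p$.

We claim that
$$\mathbb E_*\Psi'^r\le\Psi^r-e^2/16+CY^r.\tag{7}$$

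If $\Psi\le Y$, then Lemma 5.5 and (6) give $\Psi'\le CY$ and $e^2\le12Y^r$. So (7) holds.

Now suppose $\Psi>Y$. Then $-\Psi\le X\le C\Psi$. For $u\ge-1$, concavity gives $(1+u)^r\le(1+u)(1+u/p)=1+ru+u^2/p$. Taking $u=X/\Psi$,
$$\Psi'^r\le\Psi^r+\Psi^{1/p}\big(rX+C|X|/p\big).$$
Lemma 5.6 and (6) give
$$\mathbb E_*X\le-\frac{\gamma\Psi}4-\frac{M^2}{2\rho}+CY,\qquad|X|\le\frac{\gamma\Psi}4+\frac{CM^2}\rho+CY.$$
For $p$ larger than a constant, it follows that
$$\mathbb E_*\Psi'^r\le\Psi^r-\frac{\Psi^{1/p}M^2}{4\rho}+\Psi^{1/p}\Big(CY-\frac{\gamma\Psi}8\Big).$$
The middle term is at most $-e^2/16$ by (6). The last term is positive only if $\Psi\le8CY/\gamma$. In that case it is $O(Y^r)$, since $\gamma^{-1/p}\le2$. This proves (7).

Initially $\Psi\le1$. Taking expectations and summing (7) over the rounds proves the theorem. ∎

## 6 Fitting a Predictor from a Crude Reconstruction

### 6.1 Setup and Algorithm

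In this section a signal is a vector in $\mathbb R^n$, and polynomials act by cyclic convolution. Norms and inner products are normalized: $\|v\|_q^q=\frac1n\sum_t|v_t|^q$. Let $\mathcal F$ be the unitary discrete Fourier transform.

If $1-H\in\mathcal Q(m,\ell)$, the squared coefficients of $H$ sum to at most $\ell$, by Parseval's identity. For $n>m$, Cauchy–Schwarz therefore gives
$$\|\mathcal F(Hv)\|_1\le\sqrt\ell\,\|v\|_2.\tag{8}$$

For a constant $a\in(0,1/2]$, set
$$k=\lceil81/a\rceil,\qquad\mathcal K=\{f\in\mathbb R^n:\|f\|_2\le3,\ \|\mathcal Ff\|_1\le a\}.$$

> **Algorithm 2 (Refit).** The inputs are observations $y$, a reconstruction $u$ and an error bound $\mathcal E$.
>
> 1. Let $\bar Q$ minimize $\|Qu\|_2$ over $\mathcal Q(m,\ell)$. Set $\bar u=u-\bar Qu$.
> 2. Let $v_0$ minimize $\|y-v\|_1$ over $v\in\bar u+\mathcal E\mathcal K$.
> 3. For $j=1,\dots,k+1$, let $Q_j$ minimize $\|Qv_{j-1}\|_2$ over $\mathcal Q(m,\ell)$, and set $v_j=Q_jv_{j-1}$.
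> 4. Take the first $j\in[k]$ with $\|v_j\|_2^2-\|v_{j+1}\|_2^2\le a\mathcal E^2$, or $j=k$ if there is none. Return $F=Q_j\cdots Q_1$.

We will assume $\ell\le a^2/100$. Then $2k\ell<1$, and the output always lies in $\mathcal Q(km,2k\ell)$.

**Theorem 6.1.** *For all $\theta>0$ and $\chi\ge1$ there is $a=a(\theta,\chi,\eta)$ with the following property. Let $\ell\le a^2/100$ and $n>2km$. With probability at least $1-36/(an)$ over the coins, the following holds simultaneously for all $s,u,\mathcal E$ and all corrupted values. If*

1. *$\|u-s\|_2\le\mathcal E$,*
2. *$\|Q^*s\|_2\le a\mathcal E/4$ for some $Q^*\in\mathcal Q(m,\ell)$, and*
3. *$\|Gs\|_4\le\chi(\|Gs\|_2+\mathcal E)$ for every real polynomial $G$ of degree at most $2km$ with $|G|\le2$ on the unit circle,*

*then $\|Fs\|_2\le\theta\mathcal E$.*

### 6.2 Analysis

Let $\zeta_t=1$ on clean rounds and $\zeta_t=-1$ on corrupted rounds, so that $\mathbb E\zeta_t=1/K$.

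**Lemma 6.2.** *With probability at least $1-36/(an)$,*
$$Z:=\sup_{f\in\mathcal K}\frac1n\sum_t(1/K-\zeta_t)|f_t|\le7\sqrt a.$$

*Proof.* Let $\xi$ be a vector of independent uniform signs. Symmetrization and contraction give $\mathbb EZ\le2\,\mathbb E\sup_{f\in\mathcal K}\langle\xi,f\rangle$. Using $|w|\le a^{-1/2}+a^{1/2}|w|^2/4$ for each Fourier coefficient of $\xi$,
$$\langle\xi,f\rangle\le a^{-1/2}\|\mathcal Ff\|_1+\tfrac14a^{1/2}\|\mathcal F\xi\|_4^2\,\|f\|_2.$$
Each coefficient has fourth moment at most $3$, so $\mathbb EZ\le6\sqrt a$.

If $f$ attains the supremum, changing $\zeta_t$ lowers $Z$ by at most $2|f_t|/n$. Efron–Stein gives $\operatorname{Var}Z\le36/n$, and Chebyshev's inequality finishes the proof. ∎

*Proof of Theorem 6.1.* Work on the event of Lemma 6.2. Write $H^*=1-Q^*$ and $\bar H=1-\bar Q$. The operators $Q^*$, $\bar Q$ and $F$ have norm at most $\sqrt2$.

**The true signal is feasible.** We have $\|\bar Qu\|_2\le\|Q^*u\|_2\le2\mathcal E$. Hence $\|s-\bar u\|_2\le3\mathcal E$ and $\|\bar Qs\|_2\le4\mathcal E$. Convolutions commute, so
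$$s-\bar u=\bar QQ^*s+H^*\bar Qs+\bar H(s-u).$$
By (8), $\|\mathcal F(s-\bar u)\|_1\le(\sqrt2\,a/4+5\sqrt\ell)\mathcal E\le a\mathcal E$. Thus $s\in\bar u+\mathcal E\mathcal K$.

**The remaining error is spiky.** Let $\Delta=v_0-s$. It lies in $2\mathcal E\mathcal K$, so $\|\Delta\|_2\le6\mathcal E$. By optimality of $v_0$ and the triangle inequality on corrupted rounds,
$$0\ge\|y-v_0\|_1-\|y-s\|_1\ge\frac1n\sum_t\zeta_t|\Delta_t|\ge\frac{\|\Delta\|_1}K-2\mathcal EZ.$$
Therefore $\|\Delta\|_1\le14K\sqrt a\,\mathcal E$. Interpolating,
$$\|\Delta\|_{4/3}\le\big(\|\Delta\|_1\|\Delta\|_2\big)^{1/2}\le10\sqrt K\,a^{1/4}\mathcal E.\tag{9}$$

**The final residual is nearly invisible to $H^*$.** We have $\|v_1\|_2\le\|Q^*s\|_2+\sqrt2\|\Delta\|_2\le9\mathcal E$. The norms $\|v_j\|_2$ are nonincreasing because $1\in\mathcal Q(m,\ell)$. By the choice of $k$, the test in step 4 succeeds for some $j$. Write $v=v_j=Fv_0$.

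The polynomial $(1+Q^*)/2$ is feasible in step 3. The parallelogram identity gives
$$\|v\|_2^2-a\mathcal E^2\le\Big\|\frac{v+Q^*v}2\Big\|_2^2\le\Big(1+\frac\ell2\Big)\|v\|_2^2-\frac14\|H^*v\|_2^2.$$
Consequently
$$\|H^*v\|_2^2\le(4a+162\ell)\mathcal E^2\le6a\mathcal E^2.\tag{10}$$

**Combining.** Let $w=Fs=v-F\Delta$, so that $\|w\|_2\le18\mathcal E$. Then
$$\|w\|_2^2=\langle Q^*w,v\rangle+\langle w,H^{*\top}v\rangle-\langle F^\top Fs,\Delta\rangle.$$

The first term is at most $\sqrt2\|Q^*s\|_2\|v\|_2\le4a\mathcal E^2$. Circulant matrices are normal, so (10) bounds the second by $45\sqrt a\,\mathcal E^2$.

For the third term, $F^\top F$ is a cyclic shift of a polynomial covered by hypothesis 3. Since $\|F^\top w\|_2\le26\mathcal E$, we get $\|F^\top Fs\|_4\le27\chi\mathcal E$. Hölder's inequality and (9) now yield
$$\|Fs\|_2^2\le\big(4a+45\sqrt a+270\chi\sqrt K\,a^{1/4}\big)\mathcal E^2.$$
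Choose $a$ so that the bracket is at most $\theta^2$. ∎

## 7 Putting Everything Together

### 7.1 Unknown Stationary Processes

**Theorem 7.1** (Main, formal version of Theorem 1.2). *For every $\eta<1/2$ and $\chi\ge1$ there are $c,C>0$ with the following property. Let $m\ge2$ and $0<\sigma\le R$, and let $s$ satisfy Assumption 4.3. Suppose $\mathbb E(Q^*s)_0^2\le\sigma^2$ for some $Q^*\in\mathcal Q(m,c/\log m)$. Given only $\eta,\chi,m,R,\sigma$, Algorithm 3 satisfies, for every $T$ and every adversary,*
$$\mathbb E\,\mathrm{Loss}(T)\le C\sigma^2T+\sigma^2\,\mathrm{poly}(m,R/\sigma).$$
*Each round takes time $\mathrm{poly}(m,R/\sigma)$.*

Rescale so that $\sigma=1$. We choose the constants in the following order. Set $C_1=4\sqrt{C_0}\,\chi^2$ and $\theta=1/(4C_1)$. Take $a$ and $k$ from Theorem 6.1. Finally set $\ell=c/\log m$.

By Lemma 4.5, each $F\in\mathcal Q(km,2k\ell)$ gives a $(6k\ell,\ell/m)$-dissipative filter of dimension $km$. Put $p=\lceil C_0\log(2km^2/\ell)\rceil$. Since $c\log(1/c)\to0$, a small enough $c$ ensures both $6k\ell\le1/(C_0p)$ and $\ell\le a^2/100$ for all $m\ge2$. Theorem 5.1 then applies to every such $F$. Its constant $C_0$ does not depend on $k$, so these choices are not circular.

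> **Algorithm 3.** Let $L$ be a sufficiently large polynomial in $m$ and $R$. Start with $F=1$ and $\varsigma=\max(R,6/a)$. While $\varsigma\ge6/a$:
>
> 1. Collect the next $n=L^2$ observations $y$, predicting $0$ meanwhile.
> 2. Cut this block into $L$ pieces of length $L$. Run Algorithm 1 afresh on each piece, with the filter given by $F$ and floor $\varsigma$.
> 3. Clip its predictions to $[-2R^2,2R^2]$ and concatenate them into $u$.
> 4. Replace $F$ by $\mathrm{Refit}(y,u,C_1\varsigma)$, and halve $\varsigma$.
>
> On all later rounds, predict by Algorithm 1 with the final $F$ and floor $1$.

For a fixed polynomial $G$, write $N_q(G)=\|(Gs)_0\|_{L_q}$. For an interval $I$ of rounds, define
$$\mathrm{dev}(I)=\sup\big|\,\|Gs_I\|_q^q-N_q(G)^q\,\big|.$$
The supremum is over $q\in\{2,4\}$, over real $G$ of degree at most $2km$ with $|G|\le2$ on the unit circle, and over both cyclic and zero-padded convolution on $I$.

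**Lemma 7.2.** $\mathbb E\,\mathrm{dev}(I)\le\mathrm{poly}(m,R)/\sqrt{|I|}$.

*Proof.* The coefficients of $G$ are bounded by $2$. For convolution with the full sequence, expand $(Gs)_t^q$ into at most $(2km+1)^4$ monomials and apply part 2 of Assumption 4.3 to each. The resulting bound does not depend on $G$.

Either boundary convention alters at most $2km$ outputs. Each output is at most twice a sum of $2km+1$ values $|s_i|$. The expected effect on the average is therefore at most $\mathrm{poly}(m,R)/|I|$. ∎

*Proof of Theorem 7.1.* We show that the invariant $N_2(F)\le\varsigma$, which holds initially, survives each stage except with probability $\mathrm{poly}(m,R)/\sqrt L$.

By Lemma 7.2 and Markov's inequality, we may assume that $\mathrm{dev}\le1$ on the block, and that the average of $\mathrm{dev}$ over its pieces is at most $1$. These events depend only on $s$. Condition on $s$ and on all rounds before the block.

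**Reconstruction.** On a piece $I$, Theorem 5.1 bounds the expected loss per round, conditionally on earlier pieces, by
$$2C_0\Big(\varsigma^2+\frac{\chi^4\varsigma^4+\mathrm{dev}(I)}{\varsigma^2}\Big).$$
These bounds average to at most $6C_0\chi^4\varsigma^2$.

Let $\bar s$ be $s$ clipped to $[-2R^2,2R^2]$. Clipping does not increase distances, and the mean of $(u_t-\bar s_t)^2$ on each piece lies in $[0,16R^4]$. By Chebyshev's inequality for martingale differences, except with probability $256R^8/L$,
$$\|u-\bar s\|_2^2\le6C_0\chi^4\varsigma^2+1.$$
Also $\|s-\bar s\|_2^2\le\|s\|_4^4/(4R^4)\le1$. Hence $\|u-s\|_2\le\mathcal E:=C_1\varsigma$.

**Refitting.** We have just verified hypothesis 1 of Theorem 6.1. Hypothesis 2 holds because $\|Q^*s\|_2\le\sqrt2\le a\mathcal E/4$. Hypothesis 3 holds because
$$\|Gs\|_4\le\chi N_2(G)+1\le\chi(\|Gs\|_2+2).$$
That theorem is uniform in $u$, so the dependence of $u$ on the coins does not matter. Except with probability $36/(an)$, the new $F$ has $\|Fs\|_2\le\varsigma/4$. Then $N_2(F)^2\le\varsigma^2/16+1\le\varsigma^2/4$, as required.

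**The total loss.** There are $O(\log2R)$ stages, with total expected loss $\mathrm{poly}(m,R)$. If all of them succeed, the final $F$ has $N_4(F)\le6\chi/a$. In every case $N_4(F)\le2(km+1)R$. A large enough polynomial $L$ therefore gives $\mathbb EN_4(F)^4=O(1)$.

On the remaining interval $I$, Theorem 5.1 bounds the expected loss by
$$2C_0|I|\big(1+\mathbb EN_4(F)^4+\mathbb E\,\mathrm{dev}(I)\big)\le O(T)+\mathrm{poly}(m,R)\sqrt T.$$
The last term is at most $T+\mathrm{poly}(m,R)$. ∎

### 7.2 Unknown Linear Systems

Consider the stationary system
$$x_{t+1}=Ax_t+w_t,\qquad s_t=\langle h,x_t\rangle+v_t.$$
Here $x_t\in\mathbb R^d$, the matrix $A$ has spectral radius less than $1$, and the noises $w_t\sim N(0,W)$ and $v_t\sim N(0,r)$ are independent, with $r>0$. We may assume $d\ge2$ by padding.

For an arrival probability $\lambda\in(0,1)$, let $\Sigma\succeq0$ solve the modified Riccati equation [SSF+04]
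$$\Sigma=A\Sigma A^\top+W-\lambda\,\frac{A\Sigma hh^\top\Sigma A^\top}{h^\top\Sigma h+r},$$
and put $V_\lambda=h^\top\Sigma h+r$.

For example, if the state is scalar and $h=1$, the equation implies $V_\lambda\le2r+W/\lambda$. This holds uniformly in $A$, while the variance of the signal diverges as $|A|\to1$ if $W>0$.

**Corollary 7.3.** *For every $\eta<1/2$ there are $c',C>0$ with the following property. Given only $\eta$, $d$, a bound $\sigma^2\ge V_{c'/\log d}$, and $R\ge\sigma$ as in Assumption 4.3, a polynomial-time algorithm achieves*
$$\mathbb E\,\mathrm{Loss}(T)\le C\sigma^2T+\sigma^2\,\mathrm{poly}(d,R/\sigma).$$

*Proof.* Put $\lambda=c'/\log d\le1/4$, $V=V_\lambda$ and $\nu=V(1-\lambda)/\lambda$. Then $\Sigma$ solves the ordinary Riccati equation with observation variance $r+\nu$. Since $A$ is stable, it is the stabilizing solution.

The error filter of the corresponding Kalman predictor is
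$$Q_K(z)=\frac{\det(I-zA)}{\prod_{i=1}^d(1-\beta_iz)},$$
where the closed-loop eigenvalues $\beta_i$ lie in the open unit disc. Its innovations are white with variance $V+\nu$. So, if $S$ is the spectral density of $s$,
$$|Q_K|^2(S+\nu)=V+\nu\quad\text{on the unit circle}.$$
It follows that $|Q_K|^2\le1/(1-\lambda)$. Averaging over the circle and using $Q_K(0)=1$ also gives $\mathbb E(Q_Ks)_0^2\le V$.

It remains to remove the poles, using a degree that does not depend on their location. Put $\varepsilon=\lambda/(4d)$, $N=\lceil\varepsilon^{-1}\log(1/\varepsilon)\rceil$, and
$$f(z)=(1-z)\sum_{i<N}(1-\varepsilon)^iz^i.$$
On the closed unit disc, $|f|\le\frac2{2-\varepsilon}\big(1+(1-\varepsilon)^N\big)\le(1+\varepsilon)^2$. Therefore $Q^*=Q_K\prod_if(\beta_iz)$ is a real polynomial of degree at most $m=dN$, with $Q^*(0)=1$ and $|Q^*|^2\le e^\lambda|Q_K|^2$.

Thus $Q^*\in\mathcal Q(m,4\lambda)$ and $\mathbb E(Q^*s)_0^2\le2V$. For small enough $c'$ we have $4\lambda\le c/\log m$. Apply Theorem 7.1 with $\chi=3^{1/4}$ and parameters $\sqrt2\sigma$ and $\sqrt2R$. ∎

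## 8 Lower Bound for Larger Gains

**Theorem 8.1.** *Fix $\eta\in(0,1/2)$. There is $c>0$ such that the following holds for all large $m$ and all $\ell\in[1/\log m,1)$. There are $Q\in\mathcal Q(m,\ell)$, a horizon $T$, a random signal vanishing for $t\le0$, and an adversary, such that $\mathbb E(Qs)_t^4\le1$ for all $t\le T$, while every learner satisfies*
$$\frac1T\,\mathbb E\,\mathrm{Loss}(T)\ge\frac{c\,\ell^4\,m^{c\ell}}{\log m}.$$

*Proof.* It suffices to bound the fourth moments by an absolute constant and then rescale.

**The predictor.** Put $W=\lfloor m/4\rfloor$, $T=3W$ and $\lambda=1+\ell/8$. Choose signs $\pi_0,\dots,\pi_{W-1}$ such that, for some $B=\Theta(\sqrt{W\log W})$,
$$\max_{|z|=1}\Big|\sum_i\pi_iz^i\Big|\le B,\qquad\max_{j\ne0}\Big|\sum_i\pi_i\pi_{i+j}\Big|\le B.$$
Random signs have these properties with positive probability. The first is the Salem–Zygmund bound [SZ54]. The second follows from Hoeffding's inequality, since for each $j\neq0$ the products are independent uniform signs.

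With $\beta=\ell/(8B)$, define $Q=Q_0-H$, where
$$Q_0(z)=(1-\lambda z)\sum_{i<m}(z/\lambda)^i,\qquad H(z)=\beta\sum_i\pi_iz^{2W-i}.$$
On the unit circle $|1-\lambda z|=\lambda|1-z/\lambda|$. So, for large $m$,
$$|Q|\le\lambda(1+\lambda^{-m})+\ell/8\le1+3\ell/8,$$
and $Q\in\mathcal Q(m,\ell)$.

Modulo $z^m$, the coefficients of $Q_0$ have absolute sum at most $4$. Its inverse modulo $z^m$ has coefficients $\phi_0=1$ and $\phi_i=(1-\lambda^{-2})\lambda^i$ for $i\ge1$.

**The signal.** Let $k=1+\lfloor\log W/(2\log(1/\eta))\rfloor$. Starting at round $2W+1$, lay out $N=\lfloor W/k\rfloor$ consecutive slots of length $k$. Choose a slot $J$ uniformly, and let $2W+j$ be its first round.

The values $s_1,\dots,s_{2W}$ are independent signs given $J$. The value $s_{j+i}$ has mean $\eta\pi_i$ for $0\le i<W$, and the others have mean zero. After round $2W$ the signal is zero until slot $J$. From then on,
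$$s_{2W+j+i}=\Lambda\phi_i\quad(i\ge0),\qquad\text{where }\Lambda=\eta\beta W.$$

Let $s^0$ be the part of the signal in the first $2W$ rounds. All lags of $H$ exceed $W$, so for $t\le T$,
$$(Qs)_t=(Q_0s^0)_t+\Lambda\mathbf 1\{t=2W+j\}-(Hs^0)_t.$$
The first term is bounded by $4$. Given $J$, the mean of $(Hs^0)_t$ equals $\Lambda$ at $t=2W+j$, and has size at most $\beta B\le1$ elsewhere. Its fluctuation is a weighted sum of independent bounded variables whose squared weights total at most $1$. Hence $\mathbb E(Qs)_t^4=O(1)$.

**The adversary.** On a corrupted round $j+i$ with $0\le i<W$, it reports an independent sign of mean $-(1-\eta)\pi_i$. On other corrupted rounds up to $2W$, it reports a uniform sign. The first $2W$ observations are then uniform and independent of $J$.

In slots before $J$, it reports $\Lambda\phi_i$ whenever position $i\in\{0,\dots,k-1\}$ is corrupted. From slot $J$ on, it reports the truth.

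**The loss.** Fix $n\le N/2$. The observations before slot $n$ have the same law for every value of $J\ge n$. Consider the event that the first $k-1$ observations in slot $n$ are $\Lambda\phi_0,\dots,\Lambda\phi_{k-2}$. It occurs together with $J=n$ with probability $1/N$. It occurs together with $J>n$ with probability at least
$$\tfrac12\eta^{k-1}\ge\tfrac12W^{-1/2}\ge1/N.$$

The learner's information has the same conditional law in these two cases. The next signal value is $\Lambda\phi_{k-1}$ in the first and $0$ in the second. This round therefore contributes at least $\Lambda^2\phi_{k-1}^2/(2N)$ to the expected loss. Summing over $n\le N/2$,
$$\mathbb E\,\mathrm{Loss}(T)\gtrsim\Lambda^2\phi_{k-1}^2\gtrsim\frac{\eta^2\ell^2W}{\log W}\cdot\ell^2\lambda^{2k}.$$
Since $T=3W$ and $\lambda^{2k}\ge m^{c\ell}$, the theorem follows. ∎
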